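# A Min-Max Theorem for Top-Down Tree Transducers

Claude

*Autonomous unpublished manuscript*

#### Abstract

The Myhill-Nerode theorem for deterministic top-down tree transducers (DTOPs) counts the states of the earliest normal form. Unlike for strings, a transducer that delays its output may need far fewer states. We ask which invariant of a transformation gives the true minimum, and whether some smallest transducer is canonical.

We show that the least number of states equals the largest number of independent paths in a graph defined by the transformation alone. The state-minimal transducers form a finite distributive lattice, so there is a unique latest one and a unique earliest one. Both can be computed in polynomial time from a total DTOP, although the graph may be infinite. The results extend to compatible transducers with top-down inspection, with running time polynomial in the earliest normal form. Three hardness results delimit this extension.

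## 1 Introduction

Top-down tree transducers model the recursive core of document transformation languages such as XSLT. Their states correspond to the modes of a stylesheet, or to the mutually recursive functions of a program. When such a program is generated or inferred from examples, one would like it to have few of them.

Engelfriet, Maneth and Seidl [6] gave a normal form for DTOPs in which output is produced as early as possible and equivalent states are merged. Boiret, Lemay and Niehren [3], extending [13], described this form by a Myhill-Nerode theorem and showed how to learn it. For string transducers, the analogous form has the fewest states [4]. For trees this already fails on the running example of [3], where the normal form has four states and the obvious transducer has three. It is also observed in [3, Section 5.4] that these two transducers induce incomparable equivalences.

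Is there, then, a Myhill-Nerode theorem for the *smallest* transducers? Such a theorem should read the least number of states off the transformation, and single out a transducer that attains it. We have not found this question in the literature. We answer it for the *compatible* transducers of [3] with top-down inspection, in which each state works on one type of input subtree. For total functions, compatibility is no restriction. Our contributions are the following.

1. **A min-max theorem** (Theorem 19). The least number of states equals the largest number of independent *threads*, which are certain sequences of residuals of the transformation.
2. **State-minimal normal forms** (Theorem 21). The state-minimal transducers form a finite distributive lattice. Every finite distributive lattice arises in this way.
3. **Polynomial-time minimization** (Theorem 15). A state-minimal transducer can be computed in polynomial time from any total DTOP, and from any earliest normal form with top-down inspection.

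The computed rules are represented as directed acyclic graphs (DAGs), which is unavoidable (Example 20). Minimization becomes NP-hard if compatibility is dropped, or if regular inspection is allowed. With inspection, the earliest normal form cannot be replaced by an arbitrary compatible input unless FPT = W[1] (Theorem 23).

#### Related Work

Ésik [8] deduced from his equivalence test that deterministic tree transducers can be minimized effectively. He noted that minimal realizations need not be isomorphic, and studied conditions for uniqueness in subclasses.

The closest work is that of Maneth, Seidl and Vu [14]. They show that the earliest normal form need not be state-minimal, and decide in polynomial time whether a total DTOP is equivalent to a homomorphism, which is the case of one state. They propose the case of $k$ states as future work. Corollary 16 settles it for total DTOPs, in polynomial time and with $k$ part of the input. Representing delayed states as trees over earliest states is an idea we take from [7, 14].

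Normal forms and minimization for bottom-up transducers are studied in [10]. Bianchini and Puppis [1] minimize streaming string-to-term transducers in an algebraic sense, which, as they explain, need not minimize the number of registers.

Using flows to minimize storage is classical in circuit retiming [11, 12]. There, registers move through a given finite circuit. Here the candidate states are not given, and the main difficulty is to find polynomially many that suffice. We use the standard theory of minimum cuts [9, 16].

#### Outline

Section 2 explains the approach, and Section 3 fixes notation. Sections 4 and 5 translate transducers into algebras of functions. Section 6 gives the algorithm. Section 7 derives the min-max theorem and the normal forms. Section 8 states the hardness results.

## 2 Illustration of Ideas

### 2.1 Example Transformation

The transformation $\tau_{\mathit{flip}}$ of [3] maps $P(s,s')$ to $P(s',s)$, where $s$ is a list of $A$'s and $s'$ is a list of $B$'s. Its earliest transducer writes $P$ at once. It then needs the two projections and the two identities on lists. A transducer that waits needs only $\tau_{\mathit{flip}}$ and the two identities.

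To see that three states are necessary, follow one branch of the output. At each moment some function remains to be computed, and we may either read an input symbol or write an output symbol that is already determined. We stop at a function whose first output symbol is not determined. Three such threads are:

- write $P$, and stop at a projection;
- read $P$, and stop at the identity on $A$-lists;
- read $P$, and stop at the identity on $B$-lists.

We will see that every compatible transducer has a state on each thread, at a place where the thread writes or stops. The three threads share no such place. Theorem 19 says that a lower bound of this kind is always tight.

### 2.2 Minimization Algorithm

The decision to write or to wait is not local. Suppose that the four functions
$$g(p,q,r),\quad g(q,p,r),\quad g(p,p,r),\quad g(q,q,r)$$
are needed. Writing $g$ early replaces four states by three. Suppose, however, that each of two input letters $f_j$ turns both $p$ and $q$ into $p_j$, and turns $r$ into $r_j$. Waiting then costs one further state $g(p_j,p_j,r_j)$ per letter, while writing early costs two. The comparison becomes $4+2$ against $3+4$.

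A minimum cut resolves all such choices at once. But there may be exponentially many candidate states within the relevant number of reading steps. We therefore compute a cut in a small part of the graph, explore one reading step from the subterms of the chosen states, and repeat. The key fact is that the size of the cut cannot stay at $k$ for more than $k+1$ rounds.

## 3 Preliminaries

### 3.1 Trees and Sorts

Let $F$ and $G$ be ranked alphabets. We write $\mathcal T_F$ for the trees over $F$, and $\mathcal T_G(X)$ for the trees over $G$ with additional leaves from $X$. A path $u$ is a sequence of pairs $fi$, each consisting of a symbol and a child number. For a tree language $D$, the set $u^{-1}D$ consists of the subtrees found at $u$ in trees of $D$. The nonempty sets of this form are the *sorts* of $D$.

Except in Theorem 23(2), $D$ is nonempty and recognized by a deterministic top-down tree automaton. The same then holds for its sorts. Call $f$ a *root* of a sort $L$ if it labels the root of some tree of $L$. If $f$ is a root of $L$ of rank $k$, then the trees of $L$ with root $f$ are exactly
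$$f(s_1,\dots,s_k)\quad\text{with } s_i\in (fi)^{-1}L \text{ for all } i. \tag{1}$$

### 3.2 Transducers

A DTOP $M=(Q,F,G,ax,rhs)$ has a finite set $Q$ of states and an axiom $ax$, which is a tree over $G$ and calls $q\langle x_0\rangle$. For some pairs of a state $q$ and a symbol $f\in F$ of rank $k$, it has a right-hand side $rhs(q,f)$, which is a tree over $G$ and calls $q'\langle x_i\rangle$ with $1\le i\le k$.

The tree $[\![q]\!](f(s_1,\dots,s_k))$ results from $rhs(q,f)$ by replacing each $q'\langle x_i\rangle$ with $[\![q']\!](s_i)$. The output on an input $s$ results from the axiom in the same way, with $s$ for $x_0$. The DTOP is *total* if all right-hand sides are defined. A *transducer* is a pair $N=(M,D)$ of a DTOP and an inspection domain. It defines the restriction to $D$ of the function computed by $M$.

**Definition 1.** A transducer $(M,D)$ is *compatible* if every state $q$ is assigned a sort $L_q$ of $D$ such that:

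- $L_q=D$ if $q$ occurs in the axiom;
- $rhs(q,f)$ is defined exactly when $f$ is a root of $L_q$;
- $L_{q'}=(fi)^{-1}L_q$ if $q'\langle x_i\rangle$ occurs in $rhs(q,f)$.

Once useless states and rules are removed, this is Definition 29 of [3]. We regard $[\![q]\!]$ as a function with domain $L_q$. A transducer for a total function becomes total, and hence compatible, when its unreachable states are removed.

Call a compatible transducer *canonical* if distinct states compute distinct functions, and every state has two outputs with different root symbols. This is the earliest normal form.

**Proposition 2** ([6]; [3, Proposition 56]). *Every nonempty function defined by a transducer with top-down inspection is defined by a canonical transducer. From a total DTOP whose axiom and rules are given as trees, a canonical transducer can be computed in polynomial time* [6, Theorem 16].

From now on we fix a function $\tau:D\to\mathcal T_G$ defined by a transducer. Let $\mu$ be the least number of states of a compatible transducer for $\tau$. The compatible transducers with $\mu$ states are called *state-minimal*. A constant function needs no states, so we assume that $\tau$ is not constant.

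## 4 Behaviours

We describe the functions that can serve as states, and the effect of writing and reading on them.

### 4.1 Terms and Bases

A *behaviour* is a nonconstant function $\varphi:L\to\mathcal T_G$ that is defined by some transducer and whose domain $L$ is a sort of $D$. Let $V$ be the set of all behaviours.

A *term over* $X\subseteq V$ is a tree in $\mathcal T_G(X)$ that has at least one leaf in $X$, all such leaves being of the same sort. These leaves form its *leaf set*. Evaluated pointwise, a term denotes a nonconstant function. This function is a behaviour, since transducers for the leaves can be run side by side.

A behaviour is an *atom* if two of its values have different root symbols. Otherwise we have $\varphi=g(\varphi_1,\dots,\varphi_m)$ pointwise, for a unique symbol $g$ and unique functions $\varphi_j$. The nonconstant $\varphi_j$ are the *children* of $\varphi$. They are behaviours: a canonical transducer for $\varphi$ has an axiom with root $g$, whose immediate subtrees can be used as axioms. A non-atom is denoted by a term over its children.

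Let $\mathrm{Sub}(X)$ be the least superset of $X$ closed under children. Passing to a child decreases the height of the value at any fixed input. Hence the child relation is well-founded, and $\mathrm{Sub}(X)$ is finite if $X$ is.

**Definition 3.** Let $\langle X\rangle$ be the set of behaviours denoted by terms over $X$. An *algebra* is a set $B\subseteq V$ with $B=\langle B\rangle$. Its *basis* is
$$\partial B=\{\varphi\in B\mid \varphi\text{ is an atom or has a child outside }B\},$$
and its *rank* is $|\partial B|$.

Every set $\langle X\rangle$ is an algebra, and so is the intersection of two algebras.

**Lemma 4.** *Every element of an algebra $B$ is denoted by exactly one term over $\partial B$. If $B=\langle X\rangle$, then $\partial B\subseteq X$.*

*Proof.* Existence follows by induction on the child relation.

A term over $B$ with root in $G$ denotes a non-atom whose children all lie in $B$. So it does not denote an element of $\partial B$. This proves the second claim.

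For uniqueness, take two terms over $\partial B$ that denote the same function. If one is a single leaf, then by the preceding observation the other is the same leaf. Otherwise they have the same root symbol, and corresponding immediate subtrees denote the same function. Two such subtrees are either both ground, and thus equal, or both terms, and equal by induction. ∎

For $\varphi\in B$, the *support* $\mathrm{supp}_B(\varphi)$ is the leaf set of this unique term. It is contained in $\mathrm{Sub}(\varphi)$. We extend supports to sets by taking unions. If $\varphi$ is denoted by a term with leaf set $X\subseteq B$, then
$$\mathrm{supp}_B(\varphi)=\mathrm{supp}_B(X). \tag{2}$$
Indeed, replacing each leaf by its term over $\partial B$ gives the term of $\varphi$.

### 4.2 Successors

Let $\varphi$ be a behaviour of sort $L$, and let $f$ be a root of $L$. A *body* for $(\varphi,f)$ is a tree over $G$ and calls $\psi\langle x_i\rangle$, with $\psi$ a behaviour of sort $(fi)^{-1}L$, that evaluates to $\varphi(f(s_1,\dots,s_k))$ on all inputs (1).

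A subtree of a body is *pure* if exactly one variable occurs in it, any number of times. Erasing that variable gives a term. The *contraction* of a body replaces each maximal pure subtree by a single call of the behaviour that it denotes.

**Lemma 5.** *There is a body for $(\varphi,f)$, and all bodies have the same contraction.*

*Proof.* Take a compatible transducer for $\varphi$. Substitute its rules for $f$ into its axiom, and replace calls of constant states by their values. The result is a body.

By (1), the arguments $s_i$ vary independently. As behaviours are nonconstant, the value of a subtree of a body depends on $s_i$ exactly when $x_i$ occurs in it.

We claim that a subtree of a contracted body is determined by the function it denotes. If this function depends on no argument, the subtree is its value. If it depends on exactly one, the subtree is pure, so it is the corresponding single call. If it depends on several, the subtree has its root in $G$. That root, and the functions denoted by the immediate subtrees, are determined, and induction applies. ∎

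**Definition 6.** This common contraction is $\mathrm{late}(\varphi,f)$. The behaviours called in $\mathrm{late}(\varphi,f)$ for some $f$ are the *successors* of $\varphi$. They form the finite set $\mathrm{succ}(\varphi)$. We extend $\mathrm{succ}$ to sets by taking unions.

Thus $\mathrm{late}(\varphi,f)$ is the rule that postpones all the output it can. In contrast, the semantic successors of [3] are reached after writing as much as possible.

**Lemma 7.** *Let $\varphi$ be denoted by a term with leaf set $X$, and let $B$ be an algebra containing $\mathrm{succ}(X)$. Then $\mathrm{succ}(\varphi)\subseteq B$ and*
$$\mathrm{supp}_B(\mathrm{succ}(\varphi))=\mathrm{supp}_B(\mathrm{succ}(X)).$$

*Proof.* Fix a root $f$ of the sort of $\varphi$. Replacing each leaf $\chi\in X$ by $\mathrm{late}(\chi,f)$ gives a body for $(\varphi,f)$. By Lemma 5, its maximal pure subtrees denote exactly the behaviours called in $\mathrm{late}(\varphi,f)$. They are terms over $\mathrm{succ}(X)$, so these behaviours lie in $B$. Every call in every $\mathrm{late}(\chi,f)$ belongs to one of the maximal pure subtrees. Now apply (2) and take the union over $f$. ∎

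## 5 Invariant Algebras

We show that state-minimal transducers correspond to algebras of least rank that are closed under successors. The algorithm will need a relaxation, in which closure is required only on a given set.

**Definition 8.** Let $E\subseteq V$ be closed under children. An algebra $B$ of finite rank is *$E$-invariant* if
$$\tau\in B\quad\text{and}\quad \mathrm{succ}(B\cap E)\subseteq B.$$
Let $\mu_E$ be the least rank of an $E$-invariant algebra, and call those of rank $\mu_E$ *$E$-optimal*. For $E=V$ we simply say *invariant* and *optimal*.

**Lemma 9.** *An algebra $B\ni\tau$ of finite rank is $E$-invariant as soon as $\mathrm{succ}(\partial B\cap E)\subseteq B$.*

*Proof.* If $\varphi\in B\cap E$, then $\mathrm{supp}_B(\varphi)\subseteq\partial B\cap E$. Apply Lemma 7 to the term of $\varphi$ over $\partial B$. ∎

An invariant algebra $B$ yields a compatible transducer $N_B$ with state set $\partial B$. Its axiom is the term of $\tau$ over $\partial B$, applied to $x_0$. Its right-hand side for $(\varphi,f)$ is $\mathrm{late}(\varphi,f)$, with each call $\psi\langle x_i\rangle$ replaced by the term of $\psi$ over $\partial B$, applied to $x_i$. By induction on input trees, each state $\varphi$ computes the function $\varphi$. Hence $N_B$ defines $\tau$.

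**Proposition 10.** *We have $\mu_V=\mu$. The map $B\mapsto N_B$ is a bijection from the optimal algebras to the state-minimal transducers up to renaming of states.*

*Proof.* Let $N$ be a compatible transducer for $\tau$. Let $X$ be the set of nonconstant functions computed by its states, and put $B=\langle X\rangle$. Replace all calls of constant states by their values. The axiom then shows that $\tau\in B$. The rules of nonconstant states become bodies with calls in $X$, so $\mathrm{succ}(X)\subseteq B$. By Lemmas 4 and 9, $B$ is invariant and $\partial B\subseteq X$. Together with the construction of $N_B$, this gives $\mu_V=\mu$.

Suppose that $N$ has $\mu$ states. Since $|\partial B|\ge\mu$, the map $q\mapsto[\![q]\!]$ is a bijection from its states onto $\partial B$. By Lemma 5, the contraction of each right-hand side is determined by $B$. By Lemma 4, so are its maximal pure subtrees, and so is the axiom. Hence $N$ is a renaming of $N_B$. Finally, $B$ is generated by the functions that the states of $N_B$ compute, so the map is injective. ∎

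**Lemma 11.** *If $A$ and $B$ are optimal, then so are $A\cap B$ and $A\vee B=\langle A\cup B\rangle$. Moreover, $\partial(A\vee B)\subseteq\partial A\cup\partial B$.*

*Proof.* The last claim follows from Lemma 4, since $\partial A\cup\partial B$ generates $A\vee B$. By the definition of a basis, we also have $\partial(A\cap B)\subseteq\partial A\cup\partial B$.

An element of both $\partial(A\cap B)$ and $\partial(A\vee B)$ lies in $A\cap B$, and it is an atom or has a child outside $A\cup B$. So it lies in $\partial A\cap\partial B$. Therefore
$$|\partial(A\cap B)|+|\partial(A\vee B)|\le|\partial A|+|\partial B|=2\mu.$$
The intersection is clearly invariant, and the join is invariant by Lemma 9. Both ranks are thus at least $\mu$, and hence equal to $\mu$. ∎

## 6 Minimization

We solve the relaxed problem for finite $E$, and then show that a small $E$ suffices. Note that $1\le\mu_E\le\mu_{E'}\le\mu$ whenever $E\subseteq E'$.

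### 6.1 Minimum Cuts

Let $E$ be finite and closed under children, and put
$$W=\mathrm{Sub}(\{\tau\}\cup E\cup\mathrm{succ}(E)).$$
The network $\mathcal N_E$ has two vertices $\varphi$ and $\varphi'$ for each $\varphi\in W$, and a sink $z$. Its source is $\tau$. Its edges are as follows.

| Edge | Condition | Capacity |
|---|---|---|
| $\varphi\to\varphi'$ | $\varphi\in W$ | $1$ |
| $\varphi'\to\psi$ | $\psi$ is a child of $\varphi$ | $\infty$ |
| $\varphi'\to z$ | $\varphi$ is an atom | $\infty$ |
| $\varphi\to\psi$ | $\varphi\in E$ and $\psi\in\mathrm{succ}(\varphi)$ | $\infty$ |

A *cut* is a set of vertices containing the source but not the sink. Its capacity is the total capacity of the edges leaving it. Among the cuts of minimum capacity there is a least and a greatest one for inclusion, and both are computable in polynomial time [9, 16].

**Lemma 12.** *The minimum capacity of a cut of $\mathcal N_E$ is $\mu_E$. Every $E$-optimal algebra has its basis in $W$. If $R$ is the least (greatest) minimum cut, then $\langle R\cap W\rangle$ is the least (greatest) $E$-optimal algebra.*

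*Proof.* For an $E$-invariant algebra $B$, put
$$R_B=(B\cap W)\cup\{\varphi'\mid\varphi\in(B\cap W)\setminus\partial B\}.$$
This is a cut, and no edge of infinite capacity leaves it. Its capacity is $|\partial B\cap W|$.

Conversely, let $R$ be a cut of finite capacity. This capacity is the size of
$$X=\{\varphi\in R\cap W\mid\varphi'\notin R\}.$$
An element of $(R\cap W)\setminus X$ is not an atom, and all its children are in $R$. By induction on the child relation, the algebra $B_R=\langle R\cap W\rangle$ equals $\langle X\rangle$. Hence $\partial B_R\subseteq X$. Moreover, $\tau\in B_R$ and $\mathrm{succ}(X\cap E)\subseteq R\cap W$. By Lemma 9, $B_R$ is $E$-invariant, of rank at most $|X|$.

It follows that the minimum capacity is $\mu_E$, and that $B_R$ is $E$-optimal for each minimum cut $R$. It also follows, for each $E$-optimal $B$, that $R_B$ is a minimum cut and $\partial B\subseteq W$.

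If $R$ is the least minimum cut, then $R\cap W\subseteq R_B\cap W\subseteq B$, so $B_R\subseteq B$. If $R$ is the greatest, then $\partial B\subseteq R_B\cap W\subseteq R\cap W$, so $B\subseteq B_R$. ∎

### 6.2 Stabilization

Let $Y_0=\{\tau\}$ and $Y_{j+1}=Y_j\cup\mathrm{succ}(Y_j)$. These sets may grow exponentially, and the algorithm does not construct them. The next lemma shows that it is enough to explore the subterms of a set that generates them.

**Lemma 13.** *Let $A\subseteq B$ be algebras. Suppose that $B$ is $\mathrm{Sub}(\partial A)$-invariant of rank $k\le\mu$, and that $Y_{k-1}\subseteq A$. Then $B$ is invariant.*

*Proof.* For $j<k$, put $S_j=\mathrm{supp}_B(Y_j)$. The elements of $Y_j$ are denoted by terms over $\partial A$, so (2) gives
$$S_j\subseteq\mathrm{supp}_B(\partial A)\subseteq\mathrm{Sub}(\partial A).$$
By the hypothesis on $B$, we get $\mathrm{succ}(S_j)\subseteq B$. Apply Lemma 7 to the terms over $\partial B$ of the elements of $Y_j$. This gives $\mathrm{succ}(Y_j)\subseteq B$ and
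$$\mathrm{supp}_B(\mathrm{succ}(S_j))=\mathrm{supp}_B(\mathrm{succ}(Y_j)).$$
In particular, $S_k=\mathrm{supp}_B(Y_k)$ is defined too, and $\mathrm{succ}(S_j)\subseteq\langle S_{j+1}\rangle$ for all $j<k$.

Now $S_0\subseteq\dots\subseteq S_k$ are $k+1$ nonempty subsets of the $k$-element set $\partial B$. So $S_j=S_{j+1}$ for some $j<k$. The algebra $\langle S_j\rangle$ contains $\tau$ and is invariant by Lemmas 4 and 9. Hence $|S_j|\ge\mu\ge k$. This forces $S_j=\partial B$, and thus $B=\langle S_j\rangle$. ∎

### 6.3 The Algorithm

```
E := ∅
loop
    B := the least E-optimal algebra        // Lemma 12
    if succ(∂B) ⊆ B then return B
    E := E ∪ Sub(∂B)
```

**Proposition 14.** *The algorithm stops after at most $\mu(\mu+3)/2$ rounds. It returns an optimal algebra $B_{\min}$ that is contained in every optimal algebra.*

*Proof.* Let $E_t$ and $B_t$ be the values in round $t=0,1,\dots$. The ranks $\mu_{E_t}$ are nondecreasing and lie between $1$ and $\mu$.

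Suppose that $B_t$ and $B_{t+1}$ have the same rank. Then $B_{t+1}$ is also $E_t$-optimal, so it contains $B_t$. Since $\partial B_t\subseteq E_{t+1}$, it contains $\mathrm{succ}(\partial B_t)$. By Lemma 7,
$$B_t\cup\mathrm{succ}(B_t)\subseteq B_{t+1}. \tag{3}$$

Suppose now that $B_t,\dots,B_{t+k}$ all have rank $k$. By (3), we have $Y_j\subseteq B_{t+j}$ for $j\le k$. Lemma 13 applies to $B_{t+k-1}\subseteq B_{t+k}$, so the algorithm stops in round $t+k$. Thus the rank equals $k$ in at most $k+1$ rounds. Summing over $1\le k\le\mu$ gives the bound.

In the last round $t$, the algebra $B_t$ is invariant by Lemma 9. Its rank is at most $\mu$, so it is optimal and $\mu_{E_t}=\mu$. Every optimal algebra is therefore $E_t$-optimal, and contains $B_t$. ∎

**Theorem 15.** *Given a canonical transducer, or a total DTOP whose axiom and rules are given as trees, an equivalent state-minimal transducer can be computed in polynomial time. Its axiom and rules are returned as DAGs.*

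*Proof.* By Proposition 2, we may start from a canonical transducer $N$. Let $n$ be its size, so that $\mu\le n$. Its states form a set $P$ of distinct atoms. The algebra $\langle P\rangle$ has basis $P$, is invariant, and is closed under children. It therefore contains every behaviour that the algorithm meets.

Represent a behaviour $\varphi$ by the minimal DAG of its term over $P$, and let $\|\varphi\|$ be the number of nodes of this DAG. By Lemma 4, two behaviours are equal exactly when their DAGs are. The atoms are the elements of $P$, and children are sub-DAGs. Membership in $\langle X\rangle$ is tested bottom-up: a behaviour belongs to $\langle X\rangle$ exactly when it is in $X$, or is a non-atom all of whose children belong to $\langle X\rangle$.

To compute $\mathrm{late}(\varphi,f)$, substitute $rhs(p,f)$ for each leaf $p\in P$ of the DAG of $\varphi$. This gives a DAG for a body, with at most $\|\varphi\|+n$ nodes. Compute the set of variables below each node. The successors for $f$ are represented by the pure nodes that are the root or have a parent that is not pure. So $\varphi$ has at most $|F|(\|\varphi\|+n)$ successors, each of size at most $\|\varphi\|+n$, and they are computable in polynomial time.

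Let $W_t$ be the set $W$ in round $t$. We have $W_0=\mathrm{Sub}(\tau)$, and $E_{t+1}\subseteq W_t$ by Lemma 12. By induction, every element of $W_t$ has size at most $(t+1)n$. Consequently,
$$|E_{t+1}|\le|E_t|+\mu(t+1)n.$$
There are $O(n^2)$ rounds, so all networks have polynomial size and are built in polynomial time.

Finally, the axiom and rules of $N_{B_{\min}}$ are obtained by cutting the DAGs of $\tau$ and of the successors at the topmost nodes that belong to $\partial B_{\min}$. ∎

The classical definition of a DTOP has an initial state instead of an axiom. This means that the axiom must be a single call.

**Corollary 16.** *The least number of states of a compatible transducer for $\tau$ with an initial state is $\mu$ if $\tau\in\partial B_{\min}$, and $\mu+1$ otherwise. Under either convention, given a total DTOP and a number $k$, one can decide in polynomial time whether an equivalent DTOP with at most $k$ states exists, and construct one if so.*

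*Proof.* If $\tau\in\partial B_{\min}$, the axiom of $N_{B_{\min}}$ is a single call. Otherwise we add one state for $\tau$. Its rules can be formed as for the other states, because $\mathrm{succ}(\tau)\subseteq B_{\min}$.

Conversely, a compatible transducer with $\mu$ states and an initial state is some $N_B$ with $B$ optimal and $\tau\in\partial B$. Since $\tau\in B_{\min}\subseteq B$, this implies $\tau\in\partial B_{\min}$. ∎

## 7 Semantic Characterization

We now express $\mu$ in terms of $\tau$, and describe all the transducers that attain it.

### 7.1 The Min-Max Theorem

**Definition 17.** A *thread* is a sequence $\tau=\varphi_0,\dots,\varphi_\ell$ that ends in an atom. Each step is marked either as a *read*, with $\varphi_{j+1}\in\mathrm{succ}(\varphi_j)$, or as a *write*, with $\varphi_{j+1}$ a child of $\varphi_j$. The thread *occupies* $\varphi_\ell$ and every $\varphi_j$ that it leaves by a write. Threads are *independent* if no behaviour is occupied by two of them.

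By Lemma 5, these notions depend only on $\tau$.

**Lemma 18.** *Let $B$ be invariant. The longest initial segment of a thread that lies in $B$ ends in an element of $\partial B$ that the thread occupies.*

*Proof.* The segment is nonempty, since $\tau\in B$. If it is the whole thread, it ends in an atom. Otherwise the next step leaves $B$. That step cannot be a read, so it is a write to a child outside $B$. ∎

**Theorem 19.** *The least number of states of a compatible transducer for $\tau$ equals the largest number of independent threads of $\tau$.*

*Proof.* By Lemma 18, applied to an optimal algebra, there are at most $\mu$ independent threads.

The last network of the algorithm has minimum cut capacity $\mu$. By the integral max-flow min-cut theorem [9], it contains $\mu$ simple paths from $\tau$ to $z$ that share no edge of capacity one. The unprimed behaviours on such a path form a thread. This thread occupies $\varphi$ exactly when the path uses the edge $\varphi\to\varphi'$. The $\mu$ threads are therefore independent. ∎

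The threads obtained in this proof have no repeated elements. They are computable in polynomial time, and they certify minimality.

**Example 20.** Consider the total DTOP with input symbols $f$ and $\#$, axiom $g(p_1\langle x_0\rangle,q_1\langle x_0\rangle)$, and, for $1\le i<n$, the rules
$$p_i(f(x_1))\to g(p_{i+1}\langle x_1\rangle,q_{i+1}\langle x_1\rangle),\qquad q_i(f(x_1))\to h(p_{i+1}\langle x_1\rangle,q_{i+1}\langle x_1\rangle).$$
On $f$, the states $p_n$ and $q_n$ output a constant $c$. On $\#$, every $p_i$ outputs $a$ and every $q_i$ outputs $b$. This transducer is canonical and has $2n$ states.

Put $\tau_i(s)=\tau(f^{i-1}(s))$ for $1\le i\le n$. This behaviour is denoted by a full binary term over $\{p_i,q_i\}$ with $2^i$ leaves. Its only successor is $\tau_{i+1}$ if $i<n$, and $\tau_n$ has none. So $n$ states suffice. Let the $i$-th thread read up to $\tau_i$, and then write along the leftmost branch. It occupies only terms over $\{p_i,q_i\}$. These threads are independent, so $\mu=n$.

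An optimal basis consists of one occupied element from each thread. The same holds if the $i$-th thread follows the rightmost branch instead, and the two versions both occupy only $\tau_i$. Hence $\{\tau_1,\dots,\tau_n\}$ is the only optimal basis. The rule for $(\tau_n,\#)$ has $2^n$ leaves, so Theorem 15 would be false without DAGs.

### 7.2 Unique Normal Forms

For state-minimal transducers, write $N_A\le N_B$ if $A\subseteq B$. This says that each state of $N_A$ computes a term over the states of $N_B$. In other words, $N_B$ writes at least as early as $N_A$.

**Theorem 21.** *Up to renaming, the state-minimal transducers for $\tau$ form a finite distributive lattice. In particular, there is a unique latest one and a unique earliest one. For inputs as in Theorem 15, both can be computed in polynomial time, and so it is decidable in polynomial time whether $\tau$ has only one state-minimal transducer.*

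*Proof.* Proposition 10 and Lemma 11 give a lattice with operations $\cap$ and $\vee$.

Fix $\mu$ independent threads without repeated elements. For an optimal $B$, let $\ell_i(B)$ be the length of the longest initial segment of the $i$-th thread that lies in $B$, and let $b_i(B)$ be its last element. By Lemma 18 and independence,
$$\partial B=\{b_1(B),\dots,b_\mu(B)\}.$$
Hence the map $B\mapsto(\ell_1(B),\dots,\ell_\mu(B))$ is injective. Its range is finite.

Clearly $\ell_i(A\cap B)=\min(\ell_i(A),\ell_i(B))$ and $\ell_i(A\vee B)\ge\max(\ell_i(A),\ell_i(B))$. By Lemma 11, the element $b_i(A\vee B)$ lies in $\partial A\cup\partial B$. Say it equals $b_j(A)$. Independence gives $j=i$, and the absence of repetitions gives $\ell_i(A\vee B)=\ell_i(A)$. So the inequality is an equality. The lattice thus embeds into $(\mathbb N^\mu,\min,\max)$ and is distributive.

The algorithm computes the least element. For the greatest, let $t$ be its last round, and put $E^*=E_t\cup\mathrm{Sub}(\partial B_{\min})$. Then $\mu_{E^*}=\mu$, so every optimal algebra is $E^*$-optimal. Conversely, an $E^*$-optimal algebra is $E_t$-optimal, so it contains $B_{\min}$. As $B_{\min}$ contains every $Y_j$, Lemma 13 shows that such an algebra is invariant. The optimal algebras are therefore exactly the $E^*$-optimal ones, and Lemma 12 computes the greatest. ∎

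Nothing more can be said about the lattice in general. The proof of the next statement is in the appendix.

**Proposition 22.** *Every finite distributive lattice is isomorphic to the lattice of state-minimal transducers of some total DTOP.*

## 8 Limits of Minimization

For partial functions, Theorem 15 makes three assumptions: the result is compatible, the inspection is top-down, and the input is canonical. None of them can simply be dropped. The alphabets are part of the input here, as they may be in Theorem 15. The proofs are in the appendix.

**Theorem 23.**

1. *Given a canonical transducer, it is NP-hard to compute the least number of states of an equivalent transducer that need not be compatible.*
2. *Given a compatible transducer whose inspection domain is an arbitrary finite set, it is NP-hard to compute the least number of states of an equivalent compatible transducer.*
3. *Unless FPT = W[1], the number $\mu$ cannot be computed in polynomial time from an arbitrary compatible transducer with top-down inspection.*

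The first statement is a variant of the classical hardness of reducing incompletely specified machines [15]. The second exploits the ambiguity of origins exhibited in [3, Example 41].

## 9 Conclusions

For top-down tree transducers, the index of the Myhill-Nerode equivalence counts the states of the earliest normal form. The least number of states is instead a connectivity number of the graph of residuals. Its minimum cuts give state-minimal normal forms, and a polynomial part of the graph suffices to find them.

These normal forms can also be learned. On a characteristic sample, the learner of [3] returns a canonical transducer in polynomial time. Following it with our algorithm yields either state-minimal normal form from the same sample, still in polynomial time.

We have minimized the number of states only. Example 20 shows that this can conflict with the size of the rules. We leave open the minimization of total size, and the minimization of transducers whose look-ahead may be chosen freely.

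## References

[1] C. Bianchini and G. Puppis. Minimization of streaming transducers. In *LICS*, 2026. Extended version: arXiv:2605.11190.

[2] G. Birkhoff. Rings of sets. *Duke Math. J.*, 3:443–454, 1937.

[3] A. Boiret, A. Lemay, and J. Niehren. A learning algorithm for top-down tree transducers. Preprint hal-01357627, 2017.

[4] C. Choffrut. Minimizing subsequential transducers: a survey. *Theor. Comput. Sci.*, 292(1):131–143, 2003.

[5] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.*, 141:109–131, 1995.

[6] J. Engelfriet, S. Maneth, and H. Seidl. Deciding equivalence of top-down XML transformations in polynomial time. *J. Comput. Syst. Sci.*, 75(5):271–286, 2009.

[7] J. Engelfriet, S. Maneth, and H. Seidl. Look-ahead removal for total deterministic top-down tree transducers. *Theor. Comput. Sci.*, 616:18–58, 2016.

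[8] Z. Ésik. Decidability results concerning tree transducers I. *Acta Cybernetica*, 5(1):1–20, 1980.

[9] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[10] S. Friese, H. Seidl, and S. Maneth. Earliest normal form and minimization for bottom-up tree transducers. *Int. J. Found. Comput. Sci.*, 22(7), 2011.

[11] A. Hurst, A. Mishchenko, and R. Brayton. Fast minimum-register retiming via binary maximum-flow. In *FMCAD*, pages 181–187, 2007.

[12] C. E. Leiserson and J. B. Saxe. Retiming synchronous circuitry. *Algorithmica*, 6:5–35, 1991.

[13] A. Lemay, S. Maneth, and J. Niehren. A learning algorithm for top-down XML transformations. In *PODS*, pages 285–296, 2010.

[14] S. Maneth, H. Seidl, and M. Vu. Definability results for top-down tree transducers. arXiv:2105.14860, 2021.

[15] C. P. Pfleeger. State reduction in incompletely specified finite-state machines. *IEEE Trans. Comput.*, C-22(12), 1973.

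[16] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Math. Programming Study*, 13:8–16, 1980.

## A Remaining Proofs

### A.1 Realizing Distributive Lattices

*Proof of Proposition 22.* By Birkhoff's theorem [2], a finite distributive lattice is isomorphic to the lattice of upward closed subsets of a finite poset $\Pi$.

Use the elements of $\Pi$ as unary input symbols, together with two constants $d$ and $d'$. The states are an initial state $q_*$ and a state $q_\pi$ for each $\pi\in\Pi$. Every state outputs its own name on $d$, and outputs $0$ on $d'$. The other rules are
$$q_*(\pi(x_1))\to a(q_\pi\langle x_1\rangle),\qquad q_\pi(\rho(x_1))\to\begin{cases}q_\rho\langle x_1\rangle&\text{if }\pi<\rho,\\ 0&\text{otherwise.}\end{cases}$$
The states compute distinct atoms.

Consider the one-element thread $q_*$ and, for each $\pi$, the thread that reads to $a(q_\pi)$ and then writes to $q_\pi$. These threads are independent, so $\mu=|\Pi|+1$. By Lemma 18, every optimal algebra has the form
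$$B_U=\langle\{q_*\}\cup\{q_\pi\mid\pi\in U\}\cup\{a(q_\pi)\mid\pi\notin U\}\rangle$$
for some $U\subseteq\Pi$. Each $B_U$ has rank $|\Pi|+1$. It contains every $a(q_\pi)$, and it contains $q_\pi$ exactly when $\pi\in U$.

The successors of $q_*$ and of $a(q_\pi)$ all have the form $a(q_\rho)$. The successors of $q_\pi$ are the $q_\rho$ with $\rho>\pi$. So $B_U$ is invariant exactly when $U$ is upward closed. Finally, $B_U\subseteq B_{U'}$ exactly when $U\subseteq U'$. ∎

### A.2 Hardness Results

*Proof of Theorem 23.* Let $H$ be a nonempty simple graph without isolated vertices.

**(1)** Use the vertices as unary input symbols. The input constants are the edges and two further symbols $0$ and $1$. For each vertex $w$ and each edge $e$ incident to $w$, put
$$\tau(w(0))=0,\qquad\tau(w(1))=1,\qquad\tau(w(e))=w.$$
All output symbols are constants. The domain is finite and monadic, hence top-down deterministic. There is a canonical transducer with one initial state and one state per vertex.

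In any transducer for $\tau$, the axiom is a single call, and the rule of that state for $w$ is a single call $q_w\langle x_1\rangle$. If $e=\{w,w'\}$, then $q_w$ and $q_{w'}$ differ on $e$. So $w\mapsto q_w$ is a proper colouring.

Conversely, take the colours of a proper colouring as states, with any one of them initial. On $w$, every state calls the colour of $w$. Every state copies $0$ and $1$. On an edge, a state outputs the endpoint of its own colour, if there is one. With inspection, this defines $\tau$. The least number of states is thus the chromatic number of $H$.

**(2)** Use two input constants $a_w$ and $b_w$ per vertex, and one binary symbol per edge. For each edge $e$, with endpoints $w,w'$ in a fixed order, put
$$\tau(e(a_w,a_{w'}))=0,\qquad\tau(e(b_w,b_{w'}))=1.$$
The axiom of a compatible transducer is a single call of a state of sort $D$. The rule of that state for $e$ is a single call, of a state of sort $\{a_w,b_w\}$ or $\{a_{w'},b_{w'}\}$. Either choice works, and one state per chosen sort suffices. The least number of states is therefore one plus the size of a minimum vertex cover of $H$.

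**(3)** We reduce from the $k$-clique problem, which is W[1]-complete [5]. Let $H$ have vertices $1,\dots,n$, and let $k\ge2$. Let $I$ be the set of pairs $(i,j)$ with $1\le i<j\le k$, and let $C$ be a set of $2^{|I|}$ symbols. With $\#$ as the only input constant, put
$$L=\{e(f^k(\#))\mid e\in I\cup\{*\}\},\qquad D=\{c(s)\mid c\in C,\ s\in L\}.$$

For $J\subseteq I$, let $\alpha_J$ map $e(f^k(\#))$ to $*$ if $e=*$, to $1$ if $e\in J$, and to $0$ otherwise. These functions are distinct atoms without successors. For $w\in\{1,\dots,n\}^k$, let $J(w)$ be the set of pairs $(i,j)\in I$ such that $w_i$ and $w_j$ are adjacent.

For each $c\in C$, take new output symbols $g_c$ and $h_c$. Let $t_c$ be the full $n$-ary term with $k$ levels of symbols $g_c$ and with $\alpha_{J(w)}$ at the leaf with address $w$. Define
$$\tau(c(s))=h_c\big(t_c(s),\ (\alpha_J(s))_{J\ne I}\big).$$

This function has a compatible transducer that can be built in time $2^{O(k^2)}n^{O(1)}$. To compute $t_c$, the transducer reads $e$ and then writes one level per input symbol $f$. Its state records $c$, $e$ and the level. For $e=(i,j)$, it also records $w_i$ between levels $i$ and $j$, and afterwards the bit saying whether $w_i$ and $w_j$ are adjacent.

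Let $m$ be the number of atoms $\alpha_J$ that occur in the definition of $\tau$. Then $m=2^{|I|}$ if $H$ has a $k$-clique, and $m=2^{|I|}-1$ otherwise. These atoms and $\tau$ generate an invariant algebra, so $\mu\le m+1$.

For the lower bound, assign a different $c\in C$ to each of these atoms. Take a thread that reads $c$ and then writes down to the atom. Apart from the atom, it occupies only behaviours whose values all have root $h_c$ or all have root $g_c$. Since $\tau$ is itself an atom, it forms a further thread of one element. These $m+1$ threads are independent, so $\mu=m+1$ by Theorem 19.

A polynomial-time algorithm for $\mu$ would thus decide the $k$-clique problem in time $2^{O(k^2)}n^{O(1)}$. ∎
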